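\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathbf N}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbf U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\relu}{\mathfrak r}
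\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Deep neural networks approximate solutions of semilinear heat equations in the $L^p$-sense with optimal quasi-polynomial size for arbitrary initial values and with polynomial size for symmetric initial values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A series of recent results shows that deep artificial neural networks (ANNs) can approximate solutions of semilinear heat equations in $d$ dimensions to accuracy $\eps$ with a number of parameters that is polynomial in $d$ and $1/\eps$. In particular, [Ackermann, Jentzen, Kruse, Kuckuck, and Padgett, arXiv:2309.13722] proves this in $L^p([0,1]^d)$ for the ReLU, leaky ReLU, and softplus activations under two main hypotheses: the initial values already admit ANN approximations of polynomial size, and the nonlinearity is Lipschitz continuous. We determine what is true without the first hypothesis and how far the second can be relaxed. For polynomially bounded solutions with \emph{arbitrary} initial values, $(2d/\eps)^{c\ln(2d)}$ parameters suffice. For uniformly bounded solutions, $(2d)^{c\ln(2/\eps)}$ parameters suffice, which is polynomial in $d$ at every fixed accuracy. A bound that is polynomial in both $d$ and $1/\eps$ holds for all permutation invariant initial values, with no approximability hypothesis, and for initial values that are approximable merely in probability. All of these results cover log-Lipschitz nonlinearities such as $u\ln|u|$. Unconditional lower bounds, valid for ANNs of any depth with arbitrary real weights, show that the quasi-polynomial bound is optimal for every Lipschitz nonlinearity, that it fails for $p=\infty$, and that the log-Lipschitz modulus of continuity cannot be weakened.
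\end{abstract}

\tableofcontents

\section{Introduction}

Grid-based methods for partial differential equations (PDEs) need a number of degrees of freedom that is exponential in the space dimension $d\in\N=\{1,2,\dots\}$. This is known as the curse of dimensionality (COD). The practical success of deep learning methods for high-dimensional PDEs (cf., for example, \cite{HJE}) has led to a theory which shows that solutions of many PDEs can be approximated to accuracy $\eps$ by deep artificial neural networks (ANNs) whose size is only polynomial in $d$ and $1/\eps$.

For linear equations, results of this type can be found, for instance, in Grohs et al.\ \cite{GHJW} and, in the uniform norm, in Gonon et al.\ \cite{GGJKS}. Hutzenthaler et al.\ \cite{HJKN} treat the semilinear heat equation
\begin{equation}\label{eq:pde}
(\tfrac{\partial}{\partial t}u)(t,x)=(\Delta_xu)(t,x)+f(u(t,x)),\qquad t\in[0,T],\ x\in\R^d,
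\end{equation}
with Lipschitz continuous $f$, in the $L^2$-sense and for the rectified linear unit (ReLU) activation. Our starting point is Ackermann et al.\ \cite{AJKKP}, where this is extended to every $L^p$, $p\in(0,\infty)$, and to the leaky ReLU and softplus activations. Further extensions concern non-constant coefficients (Cioica-Licht et al.\ \cite{CHW} and Neufeld \& Nguyen \cite{NN}), space-time errors (Ackermann et al.\ \cite{AJKP}), gradient-dependent nonlinearities (Neufeld \& Nguyen \cite{NNgrad} and \cite{ResGrad}), residual networks (Mukhammadiev \& Salimova \cite{MS}), and finite expressions (Liu \& Yang \cite{LY}).

These theorems transfer approximability from the data to the solution: they assume that the initial values can be approximated without the COD. In \cite[Theorem~1.1]{AJKKP} the assumption on the solutions $u_d$, $d\in\N$, is that there exists $\kappa\in(0,\infty)$ such that for all $d\in\N$, $\delta\in(0,1]$ there is an ANN $\G$, with $\cP(\G)\le\kappa d^\kappa\delta^{-\kappa}$ parameters and realization $\cR(\G)$, which satisfies for all $t\in[0,T]$, $x\in\R^d$ that
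\begin{equation}\label{eq:old}
\textstyle \delta|u_d(t,x)|+|u_d(0,x)-(\cR(\G))(x)|\le\delta\kappa d^\kappa\bigl(1+\sum_{i=1}^d|x_i|^\kappa\bigr).
\end{equation}
Such an assumption does not follow from boundedness, Lipschitz continuity, and symmetry of the initial values (see Remark~\ref{rem:sym}). On the other hand, bounds based on the Sobolev regularity of the data, such as those for solution operators in Schaeffer \cite{Sch}, involve a power of $1/\eps$ whose exponent is proportional to $d$ at fixed regularity.

In this article we remove the approximability assumption and identify the resulting complexity. We also replace the Lipschitz condition on $f$ by the log-Lipschitz condition
\begin{equation}\label{eq:loglip}
|f(y)-f(z)|\le\kappa|y-z|\ln\bigl(e+|y|+|z|+|y-z|^{-1}\bigr)\qquad\text{for all } y,z\in\R\text{ with }y\ne z.
\end{equation}
For suitable $\kappa$ this condition holds for every Lipschitz function and, for example, for $f(y)=\pm y\ln|y|$.

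We use the ANNs of \cite{AJKKP}. Throughout the article $a\colon\R\to\R$ is a fixed activation function: either $a(y)=\max\{y,\alpha y\}$ with $\alpha\in[0,\infty)\setminus\{1\}$, or $a(y)=\ln(1+e^y)$. For $d\in\N$ let $\NN_d$ be the set of all
\[
\textstyle\Phi=((W_1,b_1),\dots,(W_m,b_m))\in\prod_{j=1}^m(\R^{l_j\times l_{j-1}}\times\R^{l_j})
\]
with $m,l_0,\dots,l_m\in\N$, $l_0=d$, and $l_m=1$. The number of parameters of $\Phi$ is $\cP(\Phi)=\sum_{j=1}^ml_j(l_{j-1}+1)$. Its realization is $(\cR(\Phi))(x_0)=W_mx_{m-1}+b_m$, where $x_j=a(W_jx_{j-1}+b_j)$ componentwise for $1\le j<m$. For $\varphi\in C(\R^d,\R)$, $p\in(0,\infty]$, $\eps\in(0,\infty)$ we write
\[
\cC_p(\varphi,\eps)=\inf\bigl\{\cP(\Phi)\colon\Phi\in\NN_d,\ \|\varphi-\cR(\Phi)\|_{L^p([0,1]^d)}\le\eps\bigr\}.
\]
For $r\in\N$ we call a function on $\R^d$ \emph{$r$-symmetric} if $\{1,\dots,d\}$ can be partitioned into at most $r$ blocks such that the function is invariant under all permutations of the variables within the blocks. The following result is a special case of Theorem~\ref{thm:main}, the main result of this article.

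\begin{theorem}\label{thm:intro}
Let $T,\kappa,p\in(0,\infty)$, let $f\colon\R\to\R$ satisfy \eqref{eq:loglip}, and for every $d\in\N$ let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$ be a solution of \eqref{eq:pde} which satisfies for all $t\in[0,T]$, $x\in\R^d$ that
\begin{equation}\label{eq:growth}
\textstyle |u_d(t,x)|\le\kappa d^\kappa\bigl(1+\sum_{i=1}^d|x_i|^\kappa\bigr).
\end{equation}
Then there exists $c\in(0,\infty)$ with the following properties.
\begin{enumerate}
\item For all $d\in\N$, $\eps\in(0,1]$ it holds that $\cC_p(u_d(T,\cdot),\eps)\le(2d/\eps)^{c\ln(2d)}$.
\item For all $d\in\N$, $\eps\in(0,1]$ with $\sup|u_d|\le\kappa$ it holds that $\cC_p(u_d(T,\cdot),\eps)\le(2d)^{c\ln(2/\eps)}$.
\item For all $d,r\in\N$, $\eps\in(0,1]$ such that $u_d(0,\cdot)$ is $r$-symmetric it holds that
\[
\cC_p(u_d(T,\cdot),\eps)\le(2d/\eps)^{c\ln(2r)}.
\]
\item Let $Y_d=X_d+\sqrt{2T}Z_d$, where $X_d$ is uniformly distributed on $[0,1]^d$ and $Z_d$ is an independent standard normal vector. If for all $d\in\N$, $\delta\in(0,1]$ there exists $\G\in\NN_d$ with
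\[
\cP(\G)\le\kappa d^\kappa\delta^{-\kappa}\qquad\text{and}\qquad\E\bigl[\min\{1,|u_d(0,Y_d)-(\cR(\G))(Y_d)|\}\bigr]\le\delta,
\]
then it holds for all $d\in\N$, $\eps\in(0,1]$ that $\cC_p(u_d(T,\cdot),\eps)\le(2d/\eps)^c$.
\end{enumerate}
\end{theorem}

We add some comments on Theorem~\ref{thm:intro}. Items (i) and (ii) impose no approximability condition on the initial values and no bound on any derivative. Item (ii) gives, for every fixed accuracy, ANNs of size polynomial in $d$. In the terminology of Gnewuch \& Wo\'zniakowski \cite{GW}, a bound of the form in item (ii) expresses quasi-polynomial tractability.

Item (iii) yields the full polynomial conclusion of \cite[Theorem~1.1]{AJKKP} whenever the variables fall into a bounded number of exchangeable groups, as for identical particles or agents. Again no approximability is assumed. Every function on $\R^d$ is $d$-symmetric, so item (i) is the case $r=d$ of item (iii).

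Item (iv) contains \cite[Theorem~1.1]{AJKKP}. Indeed, \eqref{eq:old} implies \eqref{eq:growth}, and it bounds the expectation in item (iv) by a constant multiple of $\delta d^{\kappa+1}$. It remains to rescale $\delta$ and to enlarge $\kappa$. Other cubes and other diffusivities are covered by rescaling space and time.

The next theorem shows that Theorem~\ref{thm:intro} is optimal in three respects.

\begin{theorem}\label{thm:lower}
Let $T,p\in(0,\infty)$.
\begin{enumerate}
\item Let $f\colon\R\to\R$ be Lipschitz continuous. Then there exist $c,K\in(0,\infty)$ such that for all $d\in\N$ and all $\eps$ with $e^{-\sqrt d}\le\eps\le c$ there is a solution $u\in C^{1,2}([0,T]\times\R^d,[-K,K])$ of \eqref{eq:pde} with $\cC_p(u(T,\cdot),\eps)\ge d^{\,c\ln(1/\eps)}$.
\item Let $f=0$. Then there exists $c\in(0,\infty)$ such that for all sufficiently large $d$ there is a solution $u\in C^{1,2}([0,T]\times\R^d,[-1,1])$ of \eqref{eq:pde} with $\cC_\infty(u(T,\cdot),\frac12)\ge e^{cd}$.
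\item Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave, and non-decreasing with $\omega(0)=0$ and
\begin{equation}\label{eq:omega}
\limsup_{t\searrow0}\frac{\omega(t)}{t\ln(1/t)}=\infty.
\end{equation}
Then there exist a bounded $f\colon\R\to\R$ with $|f(y)-f(z)|\le\omega(|y-z|)$ for all $y,z\in\R$ and solutions $u_d\in C^{1,2}([0,T]\times\R^d,[0,1])$, $d\in\N$, of \eqref{eq:pde} which satisfy the assumption in \eqref{eq:old}, but for which there is no $c\in\R$ such that $\cC_p(u_d(T,\cdot),\eps)\le(2d/\eps)^c$ for all $d\in\N$, $\eps\in(0,1]$.
\end{enumerate}
\end{theorem}

By item (i), a bound polynomial in both $d$ and $1/\eps$ is false for arbitrary initial values. With $\eps=1/d$ and $r=d$ it also shows that the logarithms in the exponents in items (i)--(iii) of Theorem~\ref{thm:intro} cannot be replaced by functions of smaller order. If \eqref{eq:omega} fails, then every $f$ with modulus $\omega$ satisfies \eqref{eq:loglip} for some $\kappa$. Hence \cite[Theorem~1.1]{AJKKP} holds for all nonlinearities with concave modulus $\omega$ \emph{if and only if} $\omega(t)=O(t\ln(1/t))$ as $t\searrow0$.

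Like the results cited above, our upper bounds assert the existence of ANNs and say nothing about training. We do not track the value of $c$, and we do not claim to improve the explicit exponents which \cite[Theorem~4.1]{AJKKP} gives under its stronger hypotheses.

We now describe the proof. The heat semigroup damps interactions between $k$ variables at a rate proportional to $k$. In the linear case one can therefore discard all interactions of order larger than a multiple of $\ln(1/\eps)$. This is the mechanism behind the tractability of linear tensor product problems in \cite{GW}; the gain from permutation invariance in such problems was studied by Weimar \cite{Wei}, and parabolic smoothing was exploited for sparse grids by von Petersdorff \& Schwab \cite{PS}. A nonlinearity, however, creates interactions of high order up to the final time, so we do not truncate the solution. Instead, we start a second solution of the nonlinear equation from zero and steer it towards the unknown one by logarithmically many impulses. Each impulse is a small ANN which approximates a function with interactions of low order only, and each impulse halves the distance between the two solutions. This adapts the idea of determining modes of Foias \& Prodi \cite{FP}, in the time-discrete form used for data assimilation by Hayden et al.\ \cite{HOT}, with estimates that are uniform in $d$.

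The steered solution no longer involves the initial value, and we approximate it by a multilevel Picard (MLP) approximation. MLP approximations go back to E et al.\ \cite{EHJK} and Hutzenthaler et al.\ \cite{HJKNW}, and the idea of converting one realization into an ANN is that of \cite{HJKN,AJKKP}. We sample times from an exponential distribution, as Beck et al.\ \cite{BGJ} do for elliptic PDEs. The cost then depends on the Lipschitz constant $L$ only through $e^{O(LT)}$, which is what makes \eqref{eq:loglip} accessible.

Section~\ref{sec:calc} provides the ANN calculus and Section~\ref{sec:mlp} the MLP approximations. Section~\ref{sec:upper} contains the steering argument, the main result, and the proof of Theorem~\ref{thm:intro}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\section{Artificial neural network (ANN) calculus}\label{sec:calc}

The material in this section is elementary. It allows us to count neurons during the construction and to arrange them in layers only at the end. We write $\|\cdot\|$ for the Euclidean norm, $\relu(y)=\max\{y,0\}$, and $\clip_R(y)=\max\{-R,\min\{y,R\}\}$.

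\subsection{Functions computed by few units}

\begin{definition}[Functions computed by $N$ units]\label{def:units}
Let $d\in\N$, $N\in[0,\infty)$. Then $\cF_d(N)$ is the set of all $\psi\colon\R^d\to\R$ for which there exist an integer $0\le n\le N$, functions $\sigma_1,\dots,\sigma_n\in\{a,\relu\}$, and real-valued affine functions $A_1,\dots,A_{n+1}$ such that for all $x\in\R^d$ it holds that
\[
\psi(x)=A_{n+1}(x,z_1,\dots,z_n),\qquad\text{where}\qquad z_j=\sigma_j(A_j(x,z_1,\dots,z_{j-1})).
\]
\end{definition}

The following facts are immediate from Definition~\ref{def:units} and are used without further mention.
\begin{enumerate}
\item Every $\Phi\in\NN_d$ satisfies $\cP(\Phi)>d$ and $\cR(\Phi)\in\cF_d(\cP(\Phi))$.
\item If $\psi_1\in\cF_d(N_1)$ and $\psi_2\in\cF_d(N_2)$, then every linear combination of $1$, $\psi_1$, $\psi_2$ belongs to $\cF_d(N_1+N_2)$. Affine changes of the argument do not increase the number of units.
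\item If $F\in\cF_1(N_1)$ and $\psi\in\cF_d(N_2)$, then $F\circ\psi\in\cF_d(N_1+N_2)$.
\item Every continuous piecewise affine function on $\R$ with at most $N$ breakpoints belongs to $\cF_1(N)$. In particular, $\clip_R\in\cF_1(2)$.
\end{enumerate}

\subsection{Conversion into ANNs}

\begin{lemma}\label{lem:convert}
Let $d\in\N$, $N\in[0,\infty)$, $\psi\in\cF_d(N)$, $\eta\in(0,\infty)$. Then there exists $\Phi\in\NN_d$ with $\cP(\Phi)\le4(d+N)^3$ and $\sup_{x\in\R^d}|\psi(x)-(\cR(\Phi))(x)|\le\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
We first remove the units with $\sigma_j=\relu$. If $a(y)=\max\{y,\alpha y\}$, then $\relu(y)=(a(y)-\min\{1,\alpha\}y)/|1-\alpha|$. Each such unit can thus be replaced by one $a$-unit, after a change of the later affine functions. If $a$ is the softplus function, then $|\beta^{-1}a(\beta y)-\relu(y)|\le\beta^{-1}\ln2$ for all $\beta>0$, $y\in\R$. All functions involved are globally Lipschitz continuous. Induction on $j$ therefore shows that replacing $\relu$ by $\beta^{-1}a(\beta\,\cdot)$ changes every $z_j$, and hence $\psi$, by $O(1/\beta)$ uniformly on $\R^d$.

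It remains to represent $\psi$ exactly when $\sigma_1=\dots=\sigma_n=a$. We use $n$ hidden layers. The $j$-th layer consists of $z_j$ and of $a(y)$ and $a(-y)$ for $y=x_1,\dots,x_d,z_1,\dots,z_{j-1}$. Since $a(y)-a(-y)$ equals $(1+\alpha)y$ or $y$, respectively (cf.\ \cite[Section~3.2]{AJKKP}), the vector $(x,z_1,\dots,z_j)$ is a linear function of this layer. All widths are smaller than $2(d+n)$, so there are at most $4(n+1)(d+n)^2\le4(d+N)^3$ parameters.
\end{proof}

\section{ANN representations for MLP approximations}\label{sec:mlp}

In this section we introduce semilinear equations with impulses and show that their solutions are approximable whenever the impulses are. Time runs backwards here: the variable $s$ corresponds to the time $T-s$ in \eqref{eq:pde}.

\subsection{Fixed-point equations with impulses}

\begin{setting}\label{set}
Let $d\in\N$, $T\in(0,\infty)$, let $\nu$ be a Borel probability measure on $\R^d$, let $X$ have law $\nu$, and let $Z$ be an independent standard normal vector in $\R^d$. For $s,h\ge0$ let $\mu_s$ be the law of $X+\sqrt{2s}Z$, let $\|\cdot\|_s$ be the norm of $L^2(\mu_s)$, and let $(S_h\varphi)(x)=\E[\varphi(x+\sqrt{2h}Z)]$. For functions $v$ on $[0,T]\times\R^d$ we write $v(s)=v(s,\cdot)$.
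\end{setting}

For measurable $\varphi\ge0$ we have
\begin{equation}\label{eq:shift}
\int S_h\varphi\dd\mu_s=\int\varphi\dd\mu_{s+h}.
\end{equation}
By Jensen's inequality, $S_h$ is thus a contraction from $L^q(\mu_{s+h})$ to $L^q(\mu_s)$ for $q\in\{1,2\}$.

\begin{lemma}\label{lem:impulse}
Assume Setting~\ref{set}, let $L\in(0,\infty)$, let $F\colon\R\to\R$ be bounded and $L$-Lipschitz, let $J\subseteq(0,T]$ be finite, and let $G_t\colon\R^d\to\R$, $t\in J$, be bounded and measurable. Then
\begin{enumerate}
\item there is a unique bounded measurable $v\colon[0,T]\times\R^d\to\R$ such that for all $s\in[0,T]$
\begin{equation}\label{eq:impulse}
v(s)=\sum_{t\in J,\,t\ge s}S_{t-s}G_t+\int_s^TS_{t-s}F(v(t))\dd t,
\end{equation}
\item the restriction of $v$ to $(s,T]\times\R^d$ depends only on $F$ and on the $G_t$ with $t>s$,
\item $v$ is invariant under every permutation of the space variables which leaves all $G_t$ invariant, and
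\item for all $0\le s\le s'\le T$ with $J\cap[s,s')=\emptyset$ it holds that
$v(s)=S_{s'-s}v(s')+\int_s^{s'}S_{t-s}F(v(t))\dd t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:impulse}]
The right-hand side of \eqref{eq:impulse} is a contraction with constant $\frac12$ for the norm $\sup_{s,x}e^{-2L(T-s)}|v(s,x)|$, both on $[0,T]\times\R^d$ and on each $(s,T]\times\R^d$. This gives items (i) and (ii), and uniqueness gives item (iii). Item (iv) follows from the semigroup property of $(S_h)_{h\ge0}$.
\end{proof}

We call $v$ the \emph{solution with nonlinearity $F$ and impulses $G_t$ at the times $t\in J$}. A single impulse at time $T$ is an ordinary terminal condition.

\subsection{MLP approximations with exponentially distributed times}

\begin{proposition}\label{prop:mlp}
In the situation of Lemma~\ref{lem:impulse} let $F\in\cF_1(N_F)$ and $G_t\in\cF_d(N_t)$ for $t\in J$, let $n\in\N$, and let $N,A\in(0,\infty)$ satisfy
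\[
\textstyle N\ge N_F+\sum_{t\in J}N_t\qquad\text{and}\qquad A\ge T|F(0)|+\sum_{t\in J}\|G_t\|_t.
\]
Then there exists $\psi\in\cF_d(64^nN)$ with $\|v(0)-\psi\|_0\le2Ae^{10LT}2^{-n}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Let $\lambda=10L$. For a bounded, jointly measurable random field $V$ on $[0,T]\times\R^d$ put
\[
\tn{V}=\sup_{s\in[0,T]}e^{-\lambda(T-s)}\bigl(\E\bigl[\|V(s)\|_s^2\bigr]\bigr)^{1/2}.
\]
Let $\tau$ be exponentially distributed with rate $\lambda$. If $V$, $\tau$, and $Z$ are independent, put
\[
(KV)(s,x)=\one_{\{s+\tau\le T\}}\,\lambda^{-1}e^{\lambda\tau}\,V(s+\tau,x+\sqrt{2\tau}Z).
\]
Then $\E[(KV)(s)]=\int_s^TS_{t-s}\E[V(t)]\dd t$. Moreover, \eqref{eq:shift} shows that
\[
\E\bigl[\|(KV)(s)\|_s^2\bigr]=\int_0^{T-s}\frac{e^{\lambda h}}{\lambda}\,\E\bigl[\|V(s+h)\|_{s+h}^2\bigr]\dd h\le e^{2\lambda(T-s)}\tn{V}^2\int_0^\infty\frac{e^{-\lambda h}}{\lambda}\dd h,
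\]
that is, $\tn{KV}\le\lambda^{-1}\tn{V}$. In particular, for any pair $(V,V')$ independent of $(\tau,Z)$,
\begin{equation}\label{eq:K}
\tn{K(F(V)-F(V'))}\le\tfrac1{10}\tn{V-V'}.
\end{equation}
Let $Q(s,x)=\sum_{t\in J,\,t\ge s}G_t(x+\sqrt{2(t-s)}Z)$. Then $\E[Q]$ is the first term on the right-hand side of \eqref{eq:impulse}, and $\tn{Q}\le\sum_{t\in J}\|G_t\|_t$ by \eqref{eq:shift}.

We define bounded random fields $U_m$ recursively by $U_0=0$ and, for $m\in\N$,
\begin{equation}\label{eq:mlp}
U_m(s,x)=(T-s)F(0)+\frac1{16^m}\sum_{i=1}^{16^m}Q^i(s,x)+\sum_{l=1}^{m-1}\frac1{16^{m-l}}\sum_{i=1}^{16^{m-l}}D_l^i(s,x).
\end{equation}
Here all fields $Q^i$ and $D_l^i$ are independent, each $Q^i$ is a copy of $Q$, and each $D_l^i$ is a copy of $K(F(U_l)-F(U_{l-1}))$, formed with independent $U_l$, $U_{l-1}$, $\tau$, $Z$.

Let $e_m=\tn{U_m-v}$. By \eqref{eq:impulse}, \eqref{eq:K}, and Jensen's inequality, $e_0\le A+e_0/10$, so that $e_0\le2A$. For $m\in\N$ the expectations of the $D_l^i$ telescope, which gives
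\[
\E[U_m]-v=\E\bigl[K(F(U_{m-1})-F(v))\bigr].
\]
The average of $M$ independent copies of a field $V$ differs from $\E[V]$ by at most $M^{-1/2}\tn{V}$ with respect to $\tn{\cdot}$. Together with \eqref{eq:K} this yields
\[
e_m\le\frac{e_{m-1}}{10}+4^{-m}A+\sum_{l=1}^{m-1}4^{l-m}\,\frac{e_l+e_{l-1}}{10}.
\]
If $e_l\le2A2^{-l}$ for all $l<m$, then $e_m\le2A2^{-m}(\frac2{10}+\frac14+\frac3{10}\sum_{l=1}^{m-1}2^{l-m})\le2A2^{-m}$. By induction, $e_n\le2A2^{-n}$. Hence some realization $\psi$ of $U_n(0)$ satisfies the asserted error bound.

Finally, we show by induction that for every $s$ every realization of $U_m(s)$ lies in $\cF_d(64^mN)$. This is clear for $m=0$. A realization of $Q^i(s)$ needs at most $N$ units. By the induction hypothesis, a realization of $D_l^i(s)$ needs at most $(2+64^l+64^{l-1})N\le2\cdot64^lN$ units. The total in \eqref{eq:mlp} is thus at most $64^mN(4^{-m}+2\sum_{l=1}^{m-1}4^{l-m})\le64^mN(\frac14+\frac23)$.
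\end{proof}

\section{ANN approximations for PDEs}\label{sec:upper}

In Subsection~\ref{ss:smooth} we show that a short step of the heat semigroup maps every bounded function close to a function computed by few units. In Subsection~\ref{ss:steer} we use this to replace an arbitrary initial value by impulses. Subsection~\ref{ss:log} deals with the nonlinearity, and Subsection~\ref{ss:main} combines these results with Proposition~\ref{prop:mlp}.

\subsection{ANN approximations for smoothed functions}\label{ss:smooth}

\begin{definition}[Cells]
Let $\ell\in\N$ and $k=\ell^2$. The $4k+1$ points $\frac12+\frac i\ell$, $i\in\Z\cap[-2k,2k]$, divide $\R$ into $4k+2$ intervals of the forms $(-\infty,y)$, $[y,y')$, and $[y,\infty)$. We call these intervals the \emph{$k$-cells}.
\end{definition}

\begin{lemma}[One-dimensional Poincar\'e inequalities]\label{lem:poincare}
Let $0<s\le T$, let $k\in\N$ be a square, let $\rho$ be the density of the convolution of the uniform distribution on $[0,1]$ with the centered normal distribution of variance $2s$, and let $\varphi\in C^1(\R,\R)$ be bounded with bounded derivative. Then
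\begin{enumerate}
\item it holds that $\inf_{b\in\R}\int_\R|\varphi-b|^2\rho\le(1+2T)\int_\R|\varphi'|^2\rho$, and
\item it holds for every $k$-cell $I$ that $\inf_{b\in\R}\int_I|\varphi-b|^2\rho\le k^{-1}(1+16T^2)\int_I|\varphi'|^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
The two distributions satisfy the Poincar\'e inequality with the constants $1$ and $2s$, respectively. Subadditivity of the variance for product measures, applied to $(y,z)\mapsto\varphi(y+z)$, gives item (i).

For item (ii) let $\ell=\sqrt k$ and let $\phi$ be the centered normal density with variance $2s$. Then $\rho(y)=\int_0^1\phi(y-z)\dd z$ is symmetric about $\frac12$, so we may assume that $I\subseteq[\frac12,\infty)$. On this half-line $\rho'(y)=\phi(y)-\phi(y-1)\le0$. Let $y_0$ be the left endpoint of $I$ and let $b=\varphi(y_0)$. If $I$ is bounded, then for all $y\in I$
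\[
|\varphi(y)-b|^2\rho(y)\le\ell^{-1}\rho(y)\int_{y_0}^y|\varphi'|^2\le\ell^{-1}\int_I|\varphi'|^2\rho,
\]
and integration over $I$ gives the constant $k^{-1}$. If $I$ is unbounded, then $y-z\ge\ell$ for $y\in I$, $z\in[0,1]$. Hence $-\rho'(y)=\int_0^1\frac{y-z}{2s}\phi(y-z)\dd z\ge\frac{\ell}{2T}\rho(y)$ on $I$, and integration by parts yields
\[
\frac{\ell}{2T}\int_I|\varphi-b|^2\rho\le-\int_I|\varphi-b|^2\rho'=2\int_I(\varphi-b)\varphi'\rho.
\]
The Cauchy--Schwarz inequality now gives the constant $16T^2k^{-1}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Assume Setting~\ref{set}, let $\nu$ be the uniform distribution on $[0,1]^d$, let $s\in(0,T]$, $h\in(0,\infty)$, $r\in\N$, let $k\in\N$ be a square, let $\Gamma$ be the group of permutations which preserve each block of a partition of $\{1,\dots,d\}$ into at most $r$ blocks, and let $w\colon\R^d\to\R$ be bounded, measurable, and $\Gamma$-invariant. Then
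\[
\inf\bigl\{\|S_hw-G\|_s\colon G\in\cF_d(2d(20r)^k)\text{ bounded and $\Gamma$-invariant}\bigr\}\le\frac{3(1+T)}{\sqrt{kh}}\,\|w\|_{s+h}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
\emph{Step 1: projection.} The function $\varphi=S_hw$ is smooth and bounded, and $\nabla\varphi(x)=(2h)^{-1/2}\E[w(x+\sqrt{2h}Z)Z]$. Bessel's inequality gives $\|\nabla\varphi\|^2\le(2h)^{-1}S_h(w^2)$ pointwise. By \eqref{eq:shift},
\begin{equation}\label{eq:grad}
\textstyle\sum_{i=1}^d\|\partial_i\varphi\|_s^2\le(2h)^{-1}\|w\|_{s+h}^2.
\end{equation}
The measure $\mu_s$ is the $d$-fold product of the measure with density $\rho$ from Lemma~\ref{lem:poincare}. On $L^2(\mu_s)$ let $E_i$ be the conditional expectation given $(x_j)_{j\ne i}$, and let $E_i'$ be the conditional expectation given $(x_j)_{j\ne i}$ and the $k$-cell which contains $x_i$. These are commuting orthogonal projections. The projections
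\[
\textstyle\Pi_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i,\qquad A\subseteq\{1,\dots,d\},
\]
of the Efron--Stein decomposition \cite{ES} are mutually orthogonal, sum to the identity, and satisfy $1-E_i=\sum_{A\ni i}\Pi_A$. With $\Pi=\sum_{|A|\le k}\Pi_A$ and $E'=E_1'\cdots E_d'$ we obtain
\begin{align*}
\|\varphi-\Pi\varphi\|_s^2&\textstyle\le k^{-1}\sum_A|A|\,\|\Pi_A\varphi\|_s^2=k^{-1}\sum_i\|(1-E_i)\varphi\|_s^2,\\
\|\varphi-E'\varphi\|_s^2&\textstyle=\sum_i\|E_1'\cdots E_{i-1}'(1-E_i')\varphi\|_s^2\le\sum_i\|(1-E_i')\varphi\|_s^2.
\end{align*}
The two terms in $\varphi-E'\Pi\varphi=(\varphi-E'\varphi)+E'(\varphi-\Pi\varphi)$ are orthogonal. Lemma~\ref{lem:poincare}, applied in each variable, and \eqref{eq:grad} thus show that
\begin{equation}\label{eq:proj}
\|\varphi-E'\Pi\varphi\|_s^2\le\frac{2+2T+16T^2}{2kh}\,\|w\|_{s+h}^2\le\frac{9(1+T)^2}{kh}\,\|w\|_{s+h}^2.
\end{equation}

\emph{Step 2: symmetry.} For a block $\mathcal B$ and a $k$-cell $I$ let $N_{\mathcal B,I}(x)=\sum_{i\in\mathcal B}\one_I(x_i)$. The function $E'\Pi\varphi$ is a linear combination of products $\prod_{i\in A}\one_{I_i}(x_i)$ with $|A|\le k$ and $k$-cells $I_i$. It equals its average over $\Gamma$, because $E'\Pi$ commutes with permutations of the variables. Distinct cells are disjoint, so the average over $\Gamma$ of such a product is a constant multiple of
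\[
\prod_{\mathcal B,I}N_{\mathcal B,I}(N_{\mathcal B,I}-1)\cdots(N_{\mathcal B,I}-n_{\mathcal B,I}+1),\qquad n_{\mathcal B,I}=|\{i\in A\cap\mathcal B\colon I_i=I\}|.
\]
Hence $E'\Pi\varphi$ is a polynomial of degree at most $k$ in the counts $N_{\mathcal B,I}$. There are at most $r(4k+2)\le6rk$ counts, and therefore at most $\binom{6rk+k}{k}\le(7er)^k\le(20r)^k$ monomials of degree at most $k$.

\emph{Step 3: units.} For $\beta>0$ the ramp $z\mapsto\relu(\beta(z-y)+1)-\relu(\beta(z-y))$ approximates $\one_{[y,\infty)}$. Differences of such ramps and constants give functions $\chi_I^\beta\colon\R\to[0,1]$ such that for each $z$ we have $\chi^\beta_I(z)=\one_I(z)$ for all sufficiently large $\beta$. All the $\chi_I^\beta(x_i)$ together need $2d(4k+1)$ units.

To each monomial $m$ of degree at most $k$ we assign a function $m^\beta$ by recursion on the degree. We put $1^\beta=1$. For every other monomial we fix one factorization $m=\tilde m\,N_{\mathcal B,I}$ and put
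\[
m^\beta(x)=\sum_{i\in\mathcal B}\relu\bigl(\tilde m^\beta(x)-d^k(1-\chi_I^\beta(x_i))\bigr).
\]
By induction, $m^\beta$ is $\Gamma$-invariant, takes values in $[0,d^{\deg m}]$, and agrees with $m$ at any given $x$ for all sufficiently large $\beta$. Each monomial costs at most $d$ additional units. Replacing every $m$ by $m^\beta$ in the polynomial from Step 2 gives a bounded $\Gamma$-invariant function $G^\beta$ with at most $2d(4k+1)+d(20r)^k\le2d(20r)^k$ units. By dominated convergence, $\|G^\beta-E'\Pi\varphi\|_s\to0$ as $\beta\to\infty$. The claim follows from \eqref{eq:proj}.
\end{proof}

\subsection{Replacing the initial value by impulses}\label{ss:steer}

\begin{proposition}\label{prop:steer}
Assume Setting~\ref{set}, let $\nu$ be the uniform distribution on $[0,1]^d$, let $L,R\in(0,\infty)$, $r,n\in\N$ satisfy $n\ge5LT$, let $\gamma=256(1+T)^2/T$ and $s_j=jT/n$, let $F\colon\R\to\R$ be bounded and $L$-Lipschitz, let $g\colon\R^d\to[-R,R]$ be measurable and $r$-symmetric, and let $v$ be the solution with nonlinearity $F$ and the single impulse $g$ at time $T$. Then there exist bounded $G_1,\dots,G_{n-1}\in\cF_d(2d(20r)^{\gamma n})$ such that
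\begin{enumerate}
\item it holds that $\sum_{j=1}^{n-1}\|G_j\|_{s_j}\le3R$, and
\item the solution $\tilde v$ with nonlinearity $F$ and impulses $G_1,\dots,G_{n-1}$ at the times $s_1,\dots,s_{n-1}$ satisfies $\|v(0)-\tilde v(0)\|_0\le3R\,2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Let $\Gamma$ be the group of block permutations associated with $g$. Put $h=T/n$, $b_j=R2^{j-n}$, and $k=\lceil15(1+T)h^{-1/2}\rceil^2$. Since $(1+T)h^{-1/2}\ge1$, we have
\begin{equation}\label{eq:k}
k\le\gamma n\qquad\text{and}\qquad3(1+T)(kh)^{-1/2}\le\tfrac15.
\end{equation}
We choose $\Gamma$-invariant impulses in the order $G_{n-1},\dots,G_1$. Let $v_j$ denote the solution with the impulses $G_j,\dots,G_{n-1}$, so that $v_n$ has no impulses and $v_1=\tilde v$. We ensure for $j=n,\dots,1$ that
\begin{equation}\label{eq:halve}
\|v(s_j)-v_j(s_j)\|_{s_j}\le b_j.
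\end{equation}
For $j=n$ this holds because $v(T)=g$ and $v_n(T)=0$.

Let $j\in\{0,\dots,n-1\}$, assume that $G_{j+1},\dots,G_{n-1}$ have been chosen and that \eqref{eq:halve} holds for $j+1$, and put $w=v-v_{j+1}$. By items (iii) and (iv) in Lemma~\ref{lem:impulse}, $w$ is $\Gamma$-invariant and satisfies for $s\in[s_j,s_{j+1}]$ that
\[
w(s)=S_{s_{j+1}-s}w(s_{j+1})+\int_s^{s_{j+1}}S_{t-s}\bigl(F(v(t))-F(v_{j+1}(t))\bigr)\dd t.
\]
Hence $\|w(s)\|_s\le b_{j+1}+L\int_s^{s_{j+1}}\|w(t)\|_t\dd t$, and Gronwall's inequality gives $\|w(s)\|_s\le e^{L(s_{j+1}-s)}b_{j+1}$. Since $Lh\le\frac15$, it follows that
\begin{equation}\label{eq:duhamel}
\|w(s_j)-S_hw(s_{j+1})\|_{s_j}\le(e^{Lh}-1)b_{j+1}\le\tfrac14b_{j+1}.
\end{equation}

Suppose that $j\ge1$. By Lemma~\ref{lem:smooth} and \eqref{eq:k} there is a bounded $\Gamma$-invariant $G_j\in\cF_d(2d(20r)^{\gamma n})$ with
\begin{equation}\label{eq:Gj}
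\|S_hw(s_{j+1})-G_j\|_{s_j}\le\tfrac14b_{j+1}.
\end{equation}
Item (ii) in Lemma~\ref{lem:impulse} shows that $v_j=v_{j+1}$ on $(s_j,T]\times\R^d$. Thus $v_j(s_j)=v_{j+1}(s_j)+G_j$ by \eqref{eq:impulse}, that is, $v(s_j)-v_j(s_j)=w(s_j)-G_j$. Now \eqref{eq:duhamel} and \eqref{eq:Gj} give \eqref{eq:halve}. Moreover, \eqref{eq:Gj} gives $\|G_j\|_{s_j}\le\frac54b_{j+1}$, and these bounds sum to at most $\frac52R$. This proves item (i).

For $j=0$, \eqref{eq:duhamel} gives $\|v(0)-v_1(0)\|_0\le\frac54b_1=\frac52R2^{-n}$. This proves item (ii).
\end{proof}

\subsection{ANN approximations for log-Lipschitz nonlinearities}\label{ss:log}

From now on we measure the growth of a solution relative to a closed set $D\subseteq\R^d$ with $\nu(D)=1$, by the condition
\begin{equation}\label{eq:B}
|u(t,x)|\le B\bigl(1+d^{-1}\dist(x,D)^2\bigr)^\kappa\qquad\text{for all }t\in[0,T],\ x\in\R^d.
\end{equation}

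\begin{lemma}\label{lem:log}
Let $T,\kappa\in(0,\infty)$ and let $f\colon\R\to\R$ satisfy \eqref{eq:loglip}. Then there exists $C_0\in[1,\infty)$ with the following property. Assume Setting~\ref{set}, let $D\subseteq\R^d$ be closed with $\nu(D)=1$, let $B\in[2,\infty)$, let $u\in C^{1,2}([0,T]\times\R^d,\R)$ satisfy \eqref{eq:pde} and \eqref{eq:B}, and let $R\ge C_0B^3$ be an integer. Then there exists a bounded $(C_0\ln R)$-Lipschitz function $F\in\cF_1(R^{C_0})$ with $F(0)=f(0)$ such that the solution $v$ with nonlinearity $F$ and the single impulse $\clip_R\circ\,u(0)$ at time $T$ satisfies
\[
\int|u(T)-v(0)|\dd\nu\le R^{-1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
In this proof $C$ and $C_1$ denote constants which depend only on $T$, $\kappa$, and $f$. Let $q=\lceil1+3e^{\kappa T}\rceil$. The function $\omega(t)=\kappa t\ln(3R+1/t)$, with $\omega(0)=0$, is increasing and concave on $[0,\infty)$. By \eqref{eq:loglip} it is a modulus of continuity of $f$ on $[-R,R]$.

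Let $F$ be the piecewise affine interpolant of $f$ on $R^{-q}\Z\cap[-R,R]$, extended by constants. It has at most $R^{q+2}$ breakpoints, and its Lipschitz constant is at most $R^q\omega(R^{-q})\le\kappa(q+1)\ln R$. Moreover, $|F-f\circ\clip_R|\le\omega(R^{-q})\le CR^{1-q}$. Condition \eqref{eq:loglip} implies $|f(y)|\le C(1+y^2)$, and therefore
\[
|y-\clip_R(y)|+|f(y)-f(\clip_R(y))|\le Cy^2\one_{\{|y|>R\}}\le CR^{-2q}|y|^{2q+2}.
\]
Consequently, for all $y,z\in\R$,
\begin{equation}\label{eq:fF}
|f(y)-F(z)|\le\omega(|y-z|)+CR^{1-q}+CR^{-2q}|y|^{2q+2}.
\end{equation}
By Jensen's inequality, every moment of $\|Z\|^2/d$ is bounded uniformly in $d$. Since $\dist(X+\sqrt{2s}Z,D)\le\sqrt{2s}\|Z\|$ almost surely, \eqref{eq:B} gives for all $s,t\in[0,T]$ that
\begin{equation}\label{eq:mom}
\int|u(t)|^{2q+2}\dd\mu_s\le CB^{2q+2}\le CR^q.
\end{equation}

Both $u$ and $f\circ u$ grow at most polynomially. It\^o's formula, stopped at the exit times of large balls, and dominated convergence thus give
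\[
u(T-s)=S_{T-s}u(0)+\int_s^TS_{t-s}f(u(T-t))\dd t.
\]
Let $\mathcal E(s)=\int|u(T-s)-v(s)|\dd\mu_s$, which is a bounded function of $s$. We subtract \eqref{eq:impulse} and use \eqref{eq:shift}, \eqref{eq:fF}, \eqref{eq:mom}, and Jensen's inequality for $\omega$. This yields $C_1\ge1$ such that
\[
\mathcal E(s)\le\eta+\int_s^T\omega(\mathcal E(t))\dd t,\qquad\text{where }\eta=C_1R^{1-q}.
\]

We choose $C_0=\max\{q+2,\kappa(q+1),4C_1\}$, so that $\eta<1$, and conclude by Osgood's classical argument. The Lipschitz function $y(\tau)=\eta+\int_{T-\tau}^T\omega(\mathcal E(t))\dd t$ satisfies $\mathcal E(T-\tau)\le y(\tau)$ and hence $y'\le\omega(y)$ almost everywhere. As long as $y\le1$, we thus have $y'\le\kappa y\ln(4R/y)$. This means that $\tau\mapsto e^{\kappa\tau}\ln(4R/y(\tau))$ is non-decreasing, and it follows that
\[
y(\tau)\le4R\,\eta^{\exp(-\kappa T)}\le4C_1R^{-2}\le R^{-1}<1.
\]
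By continuity, this bound holds for all $\tau\in[0,T]$. In particular, $\mathcal E(0)\le R^{-1}$.
\end{proof}

\subsection{ANN approximation results with general initial values}\label{ss:main}

\begin{theorem}\label{thm:main}
Let $T,\kappa,p\in(0,\infty)$ and let $f\colon\R\to\R$ satisfy \eqref{eq:loglip}. Then there exists $c\in(0,\infty)$ with the following property. Assume Setting~\ref{set}, let $D\subseteq\R^d$ be closed with $\nu(D)=1$, let $B\in[2,\infty)$, $\eps\in(0,1]$, let $u\in C^{1,2}([0,T]\times\R^d,\R)$ satisfy \eqref{eq:pde} and \eqref{eq:B}, and assume that
\begin{enumerate}
\item $\nu$ is the uniform distribution on $[0,1]^d$, $r\in\N$, the function $u(0)$ is $r$-symmetric, and $M=d^3(B/\eps)^{c\ln(2r)}$, or that
\item $\G\in\NN_d$ satisfies $\int\min\{1,|u(0)-\cR(\G)|\}\dd\mu_T\le(\eps/B)^c$, and $M=\cP(\G)^3(B/\eps)^c$.
\end{enumerate}
Then there exists $\U\in\NN_d$ such that
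\[
\cP(\U)\le M,\qquad\sup|\cR(\U)|\le B+1,\qquad\text{and}\qquad\Bigl[\int|u(T)-\cR(\U)|^p\dd\nu\Bigr]^{1/p}\le\eps.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Jensen's inequality we may assume that $p\ge1$. In this proof $C$ denotes constants which depend only on $T$, $\kappa$, $p$, and $f$. Let $\Lambda=B/\eps\ge2$, let $C_0$ be as in Lemma~\ref{lem:log}, and put
\[
R=\bigl\lceil\max\{C_0B^3,3(4\Lambda)^p\}\bigr\rceil,\qquad L=C_0\ln R,\qquad A=T|f(0)|+3R.
\]
Let $n$ be the smallest natural number with $n\ge5LT$ and $2^n\ge2ARe^{10LT}$. Since $e^{LT}=R^{C_0T}$, we have
\begin{equation}\label{eq:sizes}
R\le\Lambda^C,\qquad e^{LT}\le\Lambda^C,\qquad\text{and}\qquad n\le C\ln\Lambda.
\end{equation}
Let $F$ and $v$ be given by Lemma~\ref{lem:log}. In both cases we construct a solution $\tilde v$ with nonlinearity $F$ which satisfies the hypotheses of Proposition~\ref{prop:mlp}, with the above $A$ and a suitable $N$, and
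\begin{equation}\label{eq:vv}
\int|v(0)-\tilde v(0)|\dd\nu\le R^{-1}.
\end{equation}

In case (i) let $\tilde v$ be given by Proposition~\ref{prop:steer} with $g=\clip_R\circ\,u(0)$. Then \eqref{eq:vv} holds because $2^n\ge3R^2$. By \eqref{eq:sizes} and $20r\le(2r)^5$ we may take
\[
N=R^{C_0}+2nd(20r)^{\gamma n}\le d\,\Lambda^{C\ln(2r)}.
\]

In case (ii) let $\tilde v$ have the single impulse $\clip_R\circ\,\cR(\G)$ at time $T$. We have $|\clip_R(y)-\clip_R(z)|\le2R\min\{1,|y-z|\}$. Hence \eqref{eq:shift} and Gronwall's inequality bound the left-hand side of \eqref{eq:vv} by $2Re^{LT}\Lambda^{-c}$. By \eqref{eq:sizes} this is at most $R^{-1}$ if $c$ is large enough. We may take
\[
N=R^{C_0}+\cP(\G)+2\le\cP(\G)\Lambda^C.
\]

In both cases Proposition~\ref{prop:mlp} gives $\psi\in\cF_d(64^nN)$ with $\|\tilde v(0)-\psi\|_0\le R^{-1}$. Together with Lemma~\ref{lem:log} and \eqref{eq:vv} this shows that $\int|u(T)-\psi|\dd\nu\le3/R$. Since $|u(T)|\le B$ on $D$, we obtain
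\[
\int|u(T)-\clip_B\circ\,\psi|^p\dd\nu\le(2B)^{p-1}\frac3R\le\Bigl(\frac\eps2\Bigr)^p.
\]
Lemma~\ref{lem:convert} provides $\U\in\NN_d$ with $\sup|\cR(\U)-\clip_B\circ\,\psi|\le\eps/2$ and $\cP(\U)\le4(d+64^nN+2)^3$. By \eqref{eq:sizes}, and since $\cP(\G)>d$ in case (ii), this is at most $M$ if $c$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $\nu$ be the uniform distribution on $D=[0,1]^d$. Then $Y_d$ has law $\mu_T$. Since
\[
|x_i|\le1+\dist(x,D)\le\sqrt{2d}\,\bigl(1+d^{-1}\dist(x,D)^2\bigr)^{1/2},
\]
condition \eqref{eq:growth} implies \eqref{eq:B} with $B=2+\kappa d^\kappa(1+d(2d)^\kappa)$, which is at most a fixed power of $2d$. Case (i) of Theorem~\ref{thm:main} therefore gives item (iii) and, with $r=d$, item (i). Case (ii), with $\G$ chosen for $\delta=(\eps/B)^c$, gives item (iv). For item (ii) we apply case (i) with $B=2+\kappa$ and $r=d$ and note that $(B/\eps)^{c\ln(2d)}=(2d)^{c\ln(B/\eps)}$.
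\end{proof}

Theorem~\ref{thm:main} also extends the results for measures with unbounded support in \cite[Section~4.3]{AJKKP} to log-Lipschitz nonlinearities.

\begin{corollary}\label{cor:measures}
Let $T,\kappa,\beta,p\in(0,\infty)$, let $f\colon\R\to\R$ satisfy \eqref{eq:loglip}, for every $d\in\N$ let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$ solve \eqref{eq:pde} and let $\nu_d$ be a Borel probability measure on $\R^d$ with $\int\|x\|^{\beta p+1}\,\nu_d(\mathrm dx)\le\kappa d^\kappa$, and assume for all $d\in\N$, $\delta\in(0,1]$ that there exists $\G\in\NN_d$ with $\cP(\G)\le\kappa d^\kappa\delta^{-\kappa}$ such that for all $t\in[0,T]$, $x\in\R^d$
\[
\delta|u_d(t,x)|+|u_d(0,x)-(\cR(\G))(x)|\le\delta\kappa d^\kappa(1+\|x\|)^\beta.
\]
Then there exists $c\in\R$ such that for all $d\in\N$, $\eps\in(0,1]$ there is $\U\in\NN_d$ with $\cP(\U)\le(2d/\eps)^c$ and $\int|u_d(T)-\cR(\U)|^p\dd\nu_d\le\eps^p$.
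\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
Let $\varrho>1+\kappa d^\kappa$ and $D=\{x\colon\|x\|\le\varrho\}$. Then $\nu_d(D)>0$, and we put $\nu=\nu_d(\,\cdot\mid D)$. Below, $C$ does not depend on $d$, $\eps$, or $\varrho$. We have
\[
\kappa d^\kappa(1+\|x\|)^\beta\le B\bigl(1+d^{-1}\dist(x,D)^2\bigr)^\beta\qquad\text{with}\qquad B=2+\kappa d^\kappa\bigl((1+\varrho)\sqrt{2d}\bigr)^\beta.
\]
In particular, $\int|u_d(0)-\cR(\G)|\dd\mu_T\le C\delta B$. Case (ii) of Theorem~\ref{thm:main}, with $\max\{\kappa,\beta\}$ in place of $\kappa$ and $2^{-1/p}\eps$ in place of $\eps$, gives $\U$ with $\cP(\U)\le(2d\varrho/\eps)^C$, $|\cR(\U)|\le B+1$, and $\int_D|u_d(T)-\cR(\U)|^p\dd\nu_d\le\eps^p/2$. Outside $D$ the integrand is at most $Cd^C\|x\|^{\beta p}\le Cd^C\|x\|^{\beta p+1}/\varrho$. Its integral there is at most $\eps^p/2$ if $\varrho$ is a sufficiently large fixed power of $2d/\eps$.
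\end{proof}

\section{Lower bounds for ANN approximations for PDEs}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We construct many well separated solutions and compare their number with the capacity of ANNs of a given size. For this method of proving lower bounds in $L^p$ we refer to Maiorov \& Ratsaby \cite{MR} and Achour et al.\ \cite{AFGM}.

\subsection{Packing numbers for ANNs}

The pseudo-dimension of a class of real functions $\varphi$ is the Vapnik--Chervonenkis dimension of the class of sets $\{(x,y)\colon\varphi(x)>y\}$. We use two known results.
\begin{enumerate}[label=(\Alph*)]
\item There exists $C$, depending only on $a$, such that the realizations of all ANNs with fixed layer widths and at most $P$ parameters form a class of pseudo-dimension at most $P^C$. For piecewise affine $a$ this is due to Goldberg \& Jerrum \cite{GJ}. For Pfaffian $a$ it is due to Karpinski \& Macintyre \cite{KM}. The softplus function is Pfaffian on $\R$, since $\sigma=a'$ satisfies $\sigma'=\sigma(1-\sigma)$.
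\item Let $\mu$ be a probability measure and $\eta\in(0,1]$. A class of measurable $[0,1]$-valued functions of pseudo-dimension at most $V$ contains at most $e(V+1)(2e/\eta)^V$ functions with pairwise $L^1(\mu)$-distances at least $\eta$ (Haussler \cite[Corollary~3]{Hau}).
\end{enumerate}

\begin{lemma}\label{lem:pack}
There exists $C_a\in(0,\infty)$ with the following property. Let $d,M,P\in\N$, $K\in[1,\infty)$, $\eta\in(0,1]$, let $\mu$ be a Borel probability measure on $\R^d$, and let $\Phi_1,\dots,\Phi_M\in\NN_d$ have at most $P$ parameters each. If the functions $\clip_K\circ\,\cR(\Phi_i)$ have pairwise $L^1(\mu)$-distances at least $\eta$, then $\ln M\le P^{C_a}\ln(2K/\eta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
The widths $l_1,\dots,l_m$ sum to at most $P$, so there are at most $2^P$ architectures. Composition with a non-decreasing function does not increase the pseudo-dimension. Hence (A) and (B) give $M\le2^Pe(P^C+1)(4eK/\eta)^{P^C}$. The claim follows because $P\ge2$.
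\end{proof}

We also use the Gilbert--Varshamov bound in the following form. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most the fraction $e^{-N/8}$ of $\{-1,1\}^N$. Greedy selection thus shows that a subset of relative size $\vartheta$ contains at least $\vartheta e^{N/8}$ points with pairwise Hamming distances larger than $N/4$.

\begin{remark}[Symmetry does not imply \eqref{eq:old}]\label{rem:sym}
The $2^d$ points $z\in(3,6,\dots,3d)+\{0,1\}^d$ have strictly increasing integer coordinates, so all their permutations $\pi z$ are distinct points of $\Z^d$. Fix a smooth $b\colon\R\to[0,1]$ with $b(0)=1$ and support in $(-\frac14,\frac14)$. For signs $\xi_z$ the function $x\mapsto\sum_z\xi_z\sum_\pi b(\|x-\pi z\|^2)$ is smooth and $1$-symmetric, and it is bounded and Lipschitz continuous uniformly in $d$. Apply Lemma~\ref{lem:pack} with the uniform distribution on the points $z$, $K=1$, $\eta=2^{-d}$, and $M=2^{2^d}$. It shows that for some $\xi$ every ANN with error at most $\frac12$ at these points has size exponential in $d$. Under \eqref{eq:old} polynomial size would suffice. Item (iii) in Theorem~\ref{thm:intro} nevertheless applies to these initial values.
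\end{remark}

\subsection{Optimality of the quasi-polynomial bound}

For $k\le d$, $N=\binom dk$, and signs $\xi=(\xi_A)\in\{-1,1\}^N$ indexed by the $k$-element subsets $A$ of $\{1,\dots,d\}$ put
\begin{equation}\label{eq:gxi}
\varphi_\xi(x)=\frac1{\sqrt N}\sum_{|A|=k}\xi_A\prod_{i\in A}\sqrt2\cos(2\pi x_i),\qquad\theta=\frac{2^{-k}}5,\qquad g_\xi=\sin(\theta\varphi_\xi).
\end{equation}
Let $f$ be $L$-Lipschitz. The function $g_\xi$ is smooth and $\Z^d$-periodic. By classical parabolic theory (cf., for example, \cite[Chapter~7]{Lun}), \eqref{eq:pde} has a unique $\Z^d$-periodic solution $u_\xi\in C^{1,2}([0,T]\times\R^d,\R)$ with $u_\xi(0)=g_\xi$. Gronwall's inequality gives $|u_\xi|\le K$, where $K=(1+T|f(0)|)e^{LT}$.

\begin{proposition}\label{prop:hard}
Let $T,p\in(0,\infty)$ and let $f\colon\R\to\R$ be Lipschitz continuous. Then there exists $C_*\in[2,\infty)$ such that for all integers $k\ge C_*$, $d\ge k^2$ there is $\xi$ with $\cC_p(u_\xi(T),e^{-C_*k})\ge d^{\,k/C_*}$.
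\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We may assume that $p\le1$. Let $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ denote the norm and the inner product of $L^2([0,1]^d)$.

\emph{Step 1: separated initial values.} The products in \eqref{eq:gxi} are orthonormal eigenfunctions of $-\Delta$ with eigenvalue $4\pi^2k$, and they are bounded by $2^{k/2}$. Hence $|\nabla\varphi_\xi|_2=2\pi\sqrt k$. For each $x$, the fourth moment bound for sums of random signs shows that the average of $\varphi_\xi(x)^4$ over $\xi$ is at most $3\cdot4^k$. By Markov's inequality, at least half of all $\xi$ satisfy $\int_{[0,1]^d}\varphi_\xi^4\le6\cdot4^k$. Among these we select a set $\Xi$ with $|\Xi|\ge\frac12e^{N/8}$ and pairwise Hamming distances larger than $N/4$.

For distinct $\xi,\xi'\in\Xi$ we have $|\varphi_\xi-\varphi_{\xi'}|_2\ge1$. The inequality $|\sin y-y|\le y^2/2$ gives $|g_\xi-\theta\varphi_\xi|_2\le\frac12\theta^2\sqrt6\,2^k\le\theta/4$. Therefore
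\begin{equation}\label{eq:sep}
|g_\xi-g_{\xi'}|_2\ge\theta/2\qquad\text{and}\qquad|\nabla(g_\xi-g_{\xi'})|_2\le4\pi\theta\sqrt k.
\end{equation}

\emph{Step 2: separated solutions.} We use the Dirichlet quotient argument for backward uniqueness (cf.\ Bardos \& Tartar \cite{BT}). The difference $w=u_\xi-u_{\xi'}$ satisfies $\partial_tw=\Delta w+\zeta$ with $|\zeta|\le L|w|$. By periodicity, $|\nabla w(t')|_2^2-|\nabla w(t)|_2^2=-\langle w(t')-w(t),\Delta w(t')+\Delta w(t)\rangle$. Hence $|\nabla w|_2^2$ has the continuous derivative $-2\langle\partial_tw,\Delta w\rangle$.

As long as $w(t)\ne0$, put $q=|\nabla w|_2^2/|w|_2^2$ and $z=-\Delta w-qw$. Since $\langle w,z\rangle=0$,
\[
\frac{q'}2=\frac{\langle\partial_tw,z\rangle}{|w|_2^2}=\frac{-|z|_2^2+\langle\zeta,z\rangle}{|w|_2^2}\le\frac{L^2}4\qquad\text{and}\qquad(\ln|w|_2)'\ge-q-L.
\]
By \eqref{eq:sep} we have $q(0)\le64\pi^2k$. Consequently, $w(t)\neq0$ on all of $[0,T]$, and
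\[
|w(T)|_2\ge\tfrac\theta2\exp\bigl(-T(64\pi^2k+\tfrac12L^2T+L)\bigr).
\]
Since $|w|\le2K$, there is $C_1>0$, depending only on $T$ and $f$, such that $\int_{[0,1]^d}|w(T)|\ge3e^{-C_1k}$.

\emph{Step 3: counting.} Let $C_*$ be so large that $2Ke^{-pC_*k}\le e^{-C_1k}$ for all $k\in\N$. Let $P=\max_{\xi\in\Xi}\cC_p(u_\xi(T),e^{-C_*k})$, which we may assume to be finite, and let $\Phi_\xi$, $\xi\in\Xi$, be corresponding ANNs. Then
\[
\int_{[0,1]^d}|u_\xi(T)-\clip_K\circ\,\cR(\Phi_\xi)|\le(2K)^{1-p}e^{-pC_*k}\le e^{-C_1k}.
\]
By Step 2, the clipped realizations have pairwise $L^1$-distances at least $e^{-C_1k}$. Lemma~\ref{lem:pack} gives $N/8-\ln2\le P^{C_a}(\ln(2K)+C_1k)$. We have $N\ge(d/k)^k\ge d^{k/2}\ge k^{k/2}d^{k/4}$. For all sufficiently large $k$ it follows that $P^{C_a}\ge d^{k/4}$. Enlarging $C_*$ finishes the proof.
\end{proof}

\begin{proof}[Proof of item (i) in Theorem~\ref{thm:lower}]
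Let $e^{-\sqrt d}\le\eps\le e^{-2C_*^2}$ and $k=\lfloor\ln(1/\eps)/C_*\rfloor$. Then $C_*\le k\le\sqrt d$, $\eps\le e^{-C_*k}$, and $k\ge\ln(1/\eps)/(2C_*)$. Proposition~\ref{prop:hard} gives $\xi$ with $\cC_p(u_\xi(T),\eps)\ge d^{\,\ln(1/\eps)/(2C_*^2)}$.
\end{proof}

\subsection{Failure in the uniform norm}

\begin{proof}[Proof of item (ii) in Theorem~\ref{thm:lower}]
Let $\gamma=1/(128(T+1))$ and $n=\lfloor e^{\gamma d}\rfloor$. By the Gilbert--Varshamov bound there are $z_1,\dots,z_n\in\{0,1\}^d$ with $\|z_i-z_j\|^2\ge d/4$ for $i\ne j$. For $\xi\in\{-1,1\}^n$ let $\chi_\xi(x)=\xi_i$, where $i$ is the smallest index which minimizes $\|x-z_i\|$. Then $u^\xi(t)=S_{t+1}\chi_\xi$ is a smooth solution of the heat equation with values in $[-1,1]$.

For $j\ne i$, the probability that $z_i+\sqrt{2(T+1)}Z$ is at least as close to $z_j$ as to $z_i$ is at most $\exp(-\|z_i-z_j\|^2/(16(T+1)))\le e^{-2\gamma d}$. Hence $\xi_iu^\xi(T,z_i)\ge1-2e^{-\gamma d}\ge\frac34$ for large $d$. Every ANN $\Phi_\xi$ with uniform error at most $\frac12$ on $[0,1]^d$ thus satisfies $\xi_i\clip_1((\cR(\Phi_\xi))(z_i))\ge\frac14$ for all $i$. Lemma~\ref{lem:pack}, with the uniform distribution on the points $z_i$, $K=1$, and $\eta=1/(2n)$, gives
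\[
n\ln2\le\bigl(\max\nolimits_\xi\cC_\infty(u^\xi(T),\tfrac12)\bigr)^{C_a}\ln(4n).
\]
This proves the claim.
\end{proof}

\subsection{Optimality of the log-Lipschitz condition}

\begin{proof}[Proof of item (iii) in Theorem~\ref{thm:lower}]
The idea is to place a function $g_\xi$ in the initial value with so small an amplitude that \eqref{eq:old} is not affected, and to let the nonlinearity amplify it.

\emph{Step 1: the nonlinearity.} Let $C_*$ be the constant of Proposition~\ref{prop:hard} for the zero nonlinearity. Since $\omega$ is non-decreasing, \eqref{eq:omega} also holds along the reciprocals of integers. We can thus choose, for all integers $k\ge C_*$, integers $d_k\ge e^{C_*k}\ge k^2$ with $d_{k+1}\ge2d_k$ such that $\lambda_k=k\ln d_k$ satisfies $\lambda_k\le d_k\,\omega(1/d_k)$. Put
\[
f_k(y)=\lambda_k\max\bigl\{0,\tfrac1{d_k}-\bigl|y-\tfrac3{d_k}\bigr|\bigr\}\qquad\text{and}\qquad f=\sup\nolimits_kf_k.
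\]
Concavity and monotonicity of $\omega$ give
\[
|f_k(y)-f_k(z)|\le\omega(1/d_k)\min\{d_k|y-z|,1\}\le\omega(|y-z|).
\]
Hence $f$ has modulus $\omega$, $0\le f\le\omega(1)$, and $f(0)=0$. The supports $[2/d_k,4/d_k]$ have disjoint interiors, so $f(y)=\lambda_k(y-2/d_k)$ on $[2/d_k,3/d_k]$.

\emph{Step 2: the solutions.} Put $u_d=0$ if $d$ is none of the $d_k$. For $d=d_k$ let $\xi$ be given by Proposition~\ref{prop:hard} for the zero nonlinearity and put
\[
u_d(t)=\frac2d+\frac{e^{-\lambda_k(T-t)}}{2d}\,(1+S_tg_\xi).
\]
This function takes values in $[2/d,3/d]\subseteq[0,1]$ and therefore solves \eqref{eq:pde}. Affine changes of the output do not alter the size of an ANN, and $1/d\le e^{-C_*k}$. Hence
\[
\cC_p\bigl(u_d(T),\tfrac1{2d^2}\bigr)=\cC_p\bigl(S_Tg_\xi,\tfrac1d\bigr)\ge d^{\,k/C_*}.
\]
As $k\to\infty$, this excludes every bound of the form $(2d/\eps)^c$.

\emph{Step 3: verification of \eqref{eq:old}.} Only $d=d_k$ needs to be considered. Let $\delta\in(0,1]$. If $\delta\ge d^{-kT}=e^{-\lambda_kT}$, then the constant $2/d$ approximates $u_d(0)$ uniformly within $\delta$. Otherwise, $M=(2d)^k$ satisfies $M\le d^{2k}\le\delta^{-2/T}$. By the product formula for cosines, $\theta\varphi_\xi$ is a linear combination, with coefficients in $[-1,1]$, of at most $M$ functions $\cos(b\cdot x)$ with $b\in\{0,\pm2\pi\}^d$.

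For $h\in\{\sin,\cos\}$ and $n\in\N$ let $h_n\in\cF_1(3n^2)$ be the piecewise affine interpolant of $h$ on $n^{-1}\Z\cap[-n,n]$, extended by constants. It is $1$-Lipschitz and satisfies $|h(y)-h_n(y)|\le2(1+|y|)/n$ on $\R$. Replacing the outer sine in $g_\xi$ and these cosines by their interpolants gives $\psi\in\cF_d(6Mn^2)$ with
\[
|g_\xi(x)-\psi(x)|\le\frac{2(1+M)}n+\frac{2M}n\Bigl(1+2\pi\sum_i|x_i|\Bigr)\le\frac{13M}n\Bigl(1+\sum_i|x_i|\Bigr).
\]
Let $n=\lceil13M/\delta\rceil$. Since $u_d(0)$ is an affine function of $g_\xi$ with slope in $[0,1]$, Lemma~\ref{lem:convert} gives $\G\in\NN_d$ with $|u_d(0,x)-(\cR(\G))(x)|\le2\delta(1+\sum_i|x_i|)$ and $\cP(\G)\le4(d+6Mn^2)^3$. The latter is bounded by a polynomial in $d$ and $1/\delta$ which depends only on $T$. As $|u_d|\le1$ and $|x_i|\le1+|x_i|^\kappa$ for $\kappa\ge1$, the assumption in \eqref{eq:old} holds for sufficiently large $\kappa$.
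\end{proof}

\end{document}
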